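# The Limits of Exponential Weights in Online Nonparametric Regression with General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best regret exponent that exponential weights can attain in online nonparametric regression when the prior, the learning rate and the rule that turns weights into predictions are all chosen optimally. Consider a strongly convex loss that grows like $|z|^q$ near its minimum, $1\le q\le 2$, and classes of metric entropy $\beta^{-p}$ with $p<2$. The minimax exponent is $p/(p+2)$ for every $q$. We prove that the exponent of exponential weights is exactly $\min\{p/(p+q),\,1/2\}$. In particular, among the losses $|\hat y-y|^q$ with $q\in[1,2]$, the method is minimax optimal for absolute loss and for square loss, and for no loss in between. For bounded learning rates, and hence for the Aggregating Algorithm with any substitution function, the exponent is $\max\{p/(p+q),\,1-1/p\}$ for all $p>0$. Thus Vovk's discretization rate $n^{p/(p+1)}$ is exact for losses with a corner.

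## 1 Introduction

Consider a forecaster who, on rounds $t=1,\dots,n$, sees a covariate $x_t\in\mathcal X$, announces $\hat y_t\in[-1,1]$, and then learns an outcome $y_t\in[-1,1]$. The data are arbitrary. Given a loss $\ell$ and a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, performance is measured by the regret
$$\sum_{t=1}^n\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t).\tag{1}$$

Rakhlin and Sridharan [15] found the minimax rates for general convex losses. If the loss is strongly convex and the entropy of $\mathcal F$ at scale $\beta$ is of order $\beta^{-p}$, the exponent of $n$ is $\max\{p/(p+2),1-1/p\}$. In their Section 5.9 they contrast this with the rate $n^{p/(p+1)}$ that Vovk [18] obtained by aggregating over a net, and they attribute the improvement to chaining.

That comparison is between two upper bounds. It leaves open whether the results of [15] can be strengthened to say that ordinary exponential weights is minimax optimal, given a better prior and a better learning rate. There is much freedom to exploit, since the prior need not be supported on a net, or even on $\mathcal F$. We determine exactly how much this freedom helps.

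**Corollary 1 (Informal).** *Let the loss be strongly convex and behave like $|\hat y-y|^q$ near $\hat y=y$, with $q\in[1,2]$. In the worst case over classes of metric entropy $O(\beta^{-p})$, regret has the following exponents.*

| | $p\le q$ | $q\le p\le 2$ | $p\ge2$ |
|---|---|---|---|
| all forecasters [15] | $p/(p+2)$ | $p/(p+2)$ | $1-1/p$ |
| exponential weights, best prior and rate | $p/(p+q)$ | $1/2$ | $1-1/p$ |

Two features of the table deserve comment. First, the minimax rate uses only a lower bound on the curvature of the loss, while exponential weights also needs an upper bound. Adding $|\hat y-y|$ to the square loss leaves the minimax exponent unchanged and makes exponential weights polynomially worse.

Second, there is a new phase transition at $p=q$, followed by a plateau at $\sqrt n$. It comes from two separate obstructions. With a small learning rate, the weights cannot locate the sharp minimum of the loss accurately enough. With a large one, they lose the benefit of strong convexity. For $p,q<2$, no learning rate avoids both.

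Section 2 defines the losses and forecasters. Sections 3 and 4 give upper and lower bounds, and Section 5 combines them and treats examples. Earlier work is discussed in Section 6. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

**Definition 1.** Let $q\in[1,2]$. A loss $\ell(a,y)=\varphi(a-y)$ has *order $q$* if $\varphi$ is even and convex, $\varphi(0)=0$, $\varphi$ is twice continuously differentiable on $(0,2]$, and for some $\kappa,K>0$,
$$\kappa z^{q-1}\le\varphi'(z)\le Kz^{q-1},\qquad \kappa\le\varphi''(z)\le Kz^{q-2}\qquad(0<z\le2).$$

For $q\in(1,2]$ the loss $|z|^q$ has order $q$, and $|z|+z^2$ has order $1$. A loss of order $q$ is $\kappa$-strongly convex and $G$-Lipschitz, where $G=\varphi'(2)$, and it satisfies $\varphi(z)\ge\kappa|z|^q/2$. Unless stated otherwise, the loss has order $q$. We write $\ell_\pm(u)=\ell(u,\pm1)$ and $\rho[h]=\int h\,d\rho$.

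The metric entropy $\mathcal H(\beta,\mathcal F)$ is the logarithm of the size of a smallest $\beta$-net of $\mathcal F$ in the supremum norm, made of $[-1,1]$-valued functions. The upper bounds assume
$$\mathcal H(\beta,\mathcal F)\le B\beta^{-p}\qquad(0<\beta\le1).\tag{2}$$

Constants $c,C>0$ may depend on the loss, on the constants describing the class, and on a cap $\bar\eta$ on the learning rate when one is imposed. They never depend on $n$ or on the forecaster. Rates are asserted for all sufficiently large $n$.

### 2.2 Aggregating Forecasters

Let $\pi$ be any probability measure on functions $g:\mathcal X\to[-1,1]$ for which evaluations are measurable, and let $\eta>0$. Put
$$L_t(g)=\sum_{i\le t}\ell(g(x_i),y_i),\qquad \pi_t(dg)\propto e^{-\eta L_t(g)}\,\pi(dg).$$
We ask only that the prediction be as good as a random draw from the weights on the two extreme outcomes.

**Definition 2.** A number $m\in[-1,1]$ is *compatible* with a distribution $\rho$ on $[-1,1]$ if
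$$\ell_+(m)\le\rho[\ell_+]\qquad\text{and}\qquad \ell_-(m)\le\rho[\ell_-].\tag{3}$$
A deterministic forecaster is *aggregating*, with prior $\pi$ and rate $\eta$, if after every history $\hat y_t$ is compatible with the law of $g(x_t)$ under $\pi_{t-1}$.

Subject to (3), the prediction may depend on the history in any way. By Jensen's inequality, the definition covers the following.

- The *weighted average* $\hat y_t=\int g(x_t)\,\pi_{t-1}(dg)$, at every rate.
- The *Aggregating Algorithm* [17], with any substitution function. Its predictions satisfy $\ell(\hat y_t,y)\le-\eta^{-1}\log\int e^{-\eta\ell(g(x_t),y)}\pi_{t-1}(dg)$ for all $y$. It requires the loss to be $\eta$-mixable, which forces $\eta\le(\log 2)/\varphi(1)$, as one sees by putting equal weights on $\pm1$.

The lower bounds also apply to the expected regret of randomized rules that satisfy (3) in expectation, such as sampling from $\pi_{t-1}$. Indeed, the mean prediction of such a rule is compatible and has no larger loss.

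### 2.3 Minimax Formulation

Let $V_n(\mathcal F)$ be the infimum, over all forecasters, of the supremum of (1) over sequences. Let $W_n(\mathcal F)$ be the same infimum over aggregating forecasters, and $W_n(\mathcal F,\bar\eta)$ the infimum over those with $\eta\le\bar\eta$. The prior, the rate and the rule may depend on $n$, $\mathcal F$ and $\ell$. Clearly
$$V_n(\mathcal F)\le W_n(\mathcal F)\le W_n(\mathcal F,\bar\eta).$$
Under (2), Theorem 10 of [15] gives, for every $q\in[1,2]$,
$$V_n(\mathcal F)=\widetilde O\big(n^{\max\{p/(p+2),\,1-1/p\}}\big),\tag{4}$$
where $\widetilde O$ hides powers of $\log n$.

## 3 Upper Bounds

All upper bounds are attained by the weighted average. The first uses the constant rate $\eta_*=\kappa/G^2$.

**Lemma 2.** *Under (2), there is a finitely supported prior for which the weighted average with rate $\eta_*$ has regret at most $Cn^{\max\{p/(p+q),\,1-1/p\}}$. An extra factor $\log n$ appears if $p(q-1)=q$.*

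The experts are obtained by writing $f$ as a chain of increments, deleting most of the fine increments at random, and rescaling those that remain. The resulting error has mean zero, so we pay for its $q$-th moment rather than its size.

At large rates, exponential weights can imitate regularized loss minimization. The next two lemmas hold for any convex $G$-Lipschitz loss.

**Lemma 3.** *Let $\Theta$ be a compact convex subset of a Euclidean space, and let $w\mapsto g_w$ be an affine map from $\Theta$ to functions $\mathcal X\to[-1,1]$. Let $\Omega$ be continuous on $\Theta$ and $(1/v)$-strongly convex with respect to $\|g_w-g_{w'}\|_\infty$. Let $w_t$ minimize $\Psi_t(w)=\Omega(w)+L_t(g_w)$. Then some weighted average forecaster satisfies $|\hat y_t-g_{w_{t-1}}(x_t)|\le1/n$ on every round of every sequence.*

**Lemma 4.** *Assume (2), and suppose that all functions in $\mathcal F$ are within distance $\gamma\in[n^{-1/p},1]$ of one $[-1,1]$-valued function. Then some weighted average forecaster has regret at most*
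$$C\sqrt n\,\gamma^{1-p/2}+C\ \ (p<2),\qquad C\sqrt n\log n\ \ (p=2),\qquad Cn^{1-1/p}\ \ (p>2).$$

One may always take $\gamma=1$. The next section shows that, in the worst case, no prior and rate improve on the better exponent of Lemmas 2 and 4.

## 4 Lower Bounds

The hard sequences consist of *blocks*, in each of which a single covariate $x$ is repeated. Let $\nu$ be the law of $g(x)$ under the weights at the start of a block. After outcomes $y_1,\dots,y_t$ of that block, the law is
$$\rho_t(du)\propto\exp\Big(-\eta\sum_{i\le t}\ell(u,y_i)\Big)\nu(du).$$
The next prediction at $x$, denoted $m_t$, is compatible with $\rho_t$. We assume nothing about $\nu$, which is why the bounds hold for every prior. The *block regret against $a$* is $\sum_i[\ell(m_{i-1},y_i)-\ell(a,y_i)]$.

Set
$$c_0=4\varphi(1/4),\qquad C_0=\max\{4K,8G\},\qquad A=2C_0/c_0.$$
Our basic tool says that a steep, nearly monotone likelihood ratio nearly orders compatible predictions.

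**Lemma 5.** *Let $m$ and $m'$ be compatible with $\rho$ and $\rho'\propto e^{v}\rho$, respectively. Let $|a|\le3/4$ and $\zeta,w\ge0$, and suppose that for all $u\in[-1,1]$,*
$$\operatorname{sign}(u-a)\,\big(v(u)-v(a)\big)\ge A|u-a|-\zeta\,\mathbf 1\{|u-a|\le w\}.$$
*If $m\ge a+Gw(e^\zeta-1)/c_0$, then $m'\ge a$.*

For bounded rates we compare two blocks. In the first, every outcome equals $\beta$. In the second, the outcomes are $0$ apart from a small fraction of ones. When $q<2$, this fraction can be chosen so that the best constant for the second block stays close to $0$, while its weights move upward almost as far as in the first block, or further.

**Lemma 6.** *Let $q<2$ and $\bar\eta>0$. There are $\gamma,\beta_0>0$ with the following property. For every aggregating forecaster with $\eta\le\bar\eta$, every history, every covariate and every $\beta\le\beta_0$, some block of length $k=2\lceil\gamma/(\eta\beta^q)\rceil$ has regret at least $\kappa k\beta^q/400$ against $0$ or against $\beta$.*

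For large rates we use the mix loss and the mixability gap,
$$M_\lambda(\rho,y)=-\frac1\lambda\log\rho\big[e^{-\lambda\ell(\cdot,y)}\big],\qquad \delta(\rho,m,y)=\ell(m,y)-M_\eta(\rho,y).$$
The next lemma says that any movement of the prediction creates a positive gap, either on the step that causes it or on the opposite step taken immediately afterwards.

**Lemma 7.** *For every $\xi\in(0,G]$ there is $\eta_0$ such that the following hold whenever $\eta\ge\eta_0$, $y\in\{\pm1\}$, and $m$ is compatible with $\rho$.*

*(a) $\delta(\rho,m,y)\ge-\xi\,\mathbf 1\{|m|>1/2\}$.*

*(b) If $|m|\le1/2$ and $m'$ is compatible with $\rho'\propto e^{-\eta\ell(\cdot,y)}\rho$, then*
$$\delta(\rho,m,y)+\delta(\rho',m',-y)\ge\frac{c_0^2}{4G}\,|m'-m|-2\xi\,\mathbf 1\{|m'|>1/2\}.$$

A forecaster has to move in order to compete with both $\beta$ and $-\beta$. It then pays for the movement when compared with $0$.

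**Lemma 8.** *There are $\eta_0,\beta_0,c,C>0$, depending only on the loss, with the following property. For every aggregating forecaster with $\eta\ge\eta_0$, every history, every covariate, every $\beta\le\beta_0$ and every $R\ge1$, some block of length at most $CR/\beta^2$ has either regret at least $R$ against one of $\pm\beta$, or regret at least $c$ against $0$.*

To join blocks together, we need the class to contain one of two patterns.

**Definition 3.** A class has *cubes of order $p$* if, for some $c_1>0$ and all small $\beta$, there are $d\ge c_1\beta^{-p}$ points on which it realizes every vector of $\{0,\beta\}^d$. It has *$(N,\beta)$-spikes* if there are $N$ points on which it realizes $0$ and all of $\pm\beta e_1,\dots,\pm\beta e_N$.

**Lemma 9.** *(a) If $\mathcal F$ has cubes of order $p$, then $V_n(\mathcal F)\ge c\,n^{\max\{p/(p+2),\,1-1/p\}}$.*

*(b) If in addition $\mathcal F$ contains the constants $\pm1$, then $W_n(\mathcal F,\bar\eta)\ge c\,n^{p/(p+q)}$.*

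*(c) Take $\eta_0,\beta_0,C$ from Lemma 8. If $\mathcal F$ has $(N,\beta)$-spikes with $\beta\le\beta_0$ and $n\ge CN^2/\beta^2$, then every aggregating forecaster with $\eta\ge\eta_0$ has worst-case regret at least $cN$.*

Part (a) is the random-sign argument of [15], included for completeness.

## 5 Minimax Rates

We begin with bounded learning rates.

**Theorem 10.** *Let the loss have order $q\in[1,2]$, and fix $\bar\eta\ge\eta_*$. Suppose $\mathcal F$ satisfies (2), has cubes of order $p$, and contains the constants $\pm1$. Then*
$$W_n(\mathcal F,\bar\eta)=\Theta\big(n^{\max\{p/(p+q),\,1-1/p\}}\big),$$
*except that the upper bound gains a factor $\log n$ when $p(q-1)=q$.*

The theorem applies, with $p=d$, to the class of $1$-Lipschitz functions $[0,1]^d\to[-1,1]$, whose entropy is $O(\beta^{-d})$ [12]. Our main result removes the cap on the rate.

**Theorem 11.** *Let the loss have order $q\in[1,2]$, let $p>0$, and put*
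$$\alpha=\begin{cases}p/(p+q),&p\le q,\\ 1/2,&q\le p\le2,\\ 1-1/p,&p\ge2.\end{cases}$$

*(i) Every class satisfying (2) has $W_n(\mathcal F)\le Cn^\alpha$, with an extra factor $\log n$ if $p=2$.*

*(ii) There is a class $\mathcal F_p$ satisfying (2), and depending on neither $n$ nor the loss, such that $W_n(\mathcal F_p)\ge cn^\alpha$, with an extra factor $(\log n)^{-1/p}$ if $q\le p<2$.*

By (4), the ratio $W_n(\mathcal F_p)/V_n(\mathcal F_p)$ grows polynomially in $n$ whenever $p<2$ and $q<2$.

### 5.1 Absolute loss and square loss

For square loss, $\alpha$ is the minimax exponent for every $p$. Absolute loss is not strongly convex, so it has no order in the sense of Definition 1. Lemma 4 still applies and gives the exponent $\max\{1/2,1-1/p\}$, which is minimax [15, Corollary 1].

### 5.2 $q$-loss for $q\in(1,2)$

For each of these losses and each $p<2$, exponential weights is suboptimal. For example, at $p=q=3/2$ the minimax exponent is $3/7$, while the best exponent of an aggregating forecaster is $1/2$. With bounded rates, the suboptimality persists for all $p<q/(q-1)$.

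### 5.3 Losses with a corner

For $\varphi(z)=|z|+z^2$, Theorem 10 gives $\Theta(n^{p/(p+1)})$ for every $p$. This is the rate obtained by balancing $n\beta$ against $\mathcal H(\beta,\mathcal F)$. For such losses, no prior and no substitution function lets the Aggregating Algorithm improve on the rate of a uniform prior over a net.

### 5.4 A Sobolev ball

The gap also appears for a classical convex class. Let $\mathcal S$ be the set of functions $f:[0,1]\to[-1,1]$ with $f'$ absolutely continuous and $\int|f''|\le1$.

**Corollary 12.** *For a loss of order $q\in[1,2]$,*
$$V_n(\mathcal S)=\widetilde\Theta(n^{1/5}),\qquad W_n(\mathcal S)=\Theta\big(n^{\min\{1/(2q+1),\,1/4\}}\big).$$

### 5.5 Remark: one rate and two rates

Let $p<2$, and cover $\mathcal F$ by balls of radius $\gamma=n^{-1/(p+2)}$. Run the forecaster of Lemma 4 in each ball, and combine these forecasters by a weighted average with rate $\eta_*$. The regret is
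$$O(\gamma^{-p}+\sqrt n\,\gamma^{1-p/2})=O(n^{p/(p+2)}).$$
This is the two-level design of Gaillard and Gerchinovitz [7]. Theorem 11 shows that for $q<2$ its two levels cannot be merged into one.

## 6 Discussion and Related Work

Minimax regret for general losses is due to Rakhlin and Sridharan [15]. Gaillard and Gerchinovitz [7] gave an explicit chaining forecaster. Liautaud, Gaillard and Wintenberger [14] gave adaptive forecasters for Besov classes under convex and exp-concave losses, and Jia, Polyanskiy and Rakhlin [10] strengthened the lower bounds for square loss. Both [15] and [7] observe that the usual bound for exponential weights on a net is suboptimal, but neither bounds the regret of the method from below. For square loss, moreover, kernel ridge forecasters, which correspond to Gaussian priors, are nearly optimal on sufficiently smooth Sobolev classes [19].

The closest published lower bound that we know is that of Lecué and Mendelson [13]. They show that exponential weights over a finite dictionary can be suboptimal at low temperature, for i.i.d. data and square loss; see [9] for a recent positive result on that estimator. Their lower bound concerns weights on the dictionary itself. Here the prior may sit on arbitrary auxiliary functions, and the forecaster fails at high temperature as well. We are not aware of an earlier lower bound that covers all priors and rates, or that identifies the smoothness of the loss as the obstruction.

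Several of our tools are borrowed.

- The random deletion in Lemma 2 is the debiasing device of Rhee and Glynn [16]. Trading the variance of a random approximation against its code length goes back to Maurey's empirical method and to Barron, Huang, Li and Luo [2].
- The link between exponential weights and regularization is developed in [8], and the estimate in Lemma 3 is a variant of one in [11].
- The multiscale entropy in Lemma 4 follows [7], and the determinant argument in Corollary 12 is standard [1].
- The decomposition into mix loss and mixability gap is taken from [5].

The exponent $1/4$ in Corollary 12 corresponds to the risk $n^{-3/4}$ of linear estimators for this kind of smoothness [6].

The results concern a prior on fixed $[-1,1]$-valued functions and a rate that stays constant during the run. Some restriction on the experts is necessary, since a single expert with memory could be the minimax forecaster itself. We have not treated rates that change during the run, and the bounds of Theorem 11 differ by a power of $\log n$ when $q\le p\le2$.

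## Appendix A. Proofs

**Elementary estimates.** Extend $\varphi$ linearly outside $[-2,2]$ and set $\varphi'(0)=0$. We claim that $|\varphi'(z)-\varphi'(z')|\le4K|z-z'|^{q-1}$ for $z\ne z'$. It suffices to consider $z,z'\in[-2,2]$. If $|z-z'|\ge\min\{|z|,|z'|\}$, then $|z|,|z'|\le2|z-z'|$ and the upper bound on $\varphi'$ applies. Otherwise $z$ and $z'$ have the same sign and the upper bound on $\varphi''$ applies. Integrating,
$$\varphi(z+h)\le\varphi(z)+\varphi'(z)h+4K|h|^q\qquad(z,h\in\mathbb R).\tag{5}$$

Next fix $|a|\le3/4$, and for $u\in[-1,1]$ define the secant slopes
$$P(u)=\frac{\ell_+(a)-\ell_+(u)}{u-a},\qquad Q(u)=\frac{\ell_-(u)-\ell_-(a)}{u-a},$$
extended by continuity to $u=a$. By convexity, $Q(u)\ge Q(-1)=\varphi(1+a)/(1+a)\ge c_0$, and symmetrically for $P$. Thus
$$c_0\le P(u),\,Q(u)\le G.\tag{6}$$

We also have $|Q(u)-Q(a)|\le C_0|u-a|$. For $|u-a|\le1/8$ this follows from $\varphi''\le8K$ on $[1/8,2]$, and otherwise it follows from (6). The same holds for $P$. Hence $\log(P/Q)$ changes by at most $A|u-a|$ between $a$ and $u$. Put $b=P(a)/Q(a)$. Treating the two signs of $u-a$ separately gives
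$$e^{A(u-a)}\big(\ell_+(a)-\ell_+(u)\big)\ge b\,\big(\ell_-(u)-\ell_-(a)\big).\tag{7}$$

Finally, let $D=\varphi'(1)$. Convexity and the case $a=0$ give
$$-Dyu\le\ell(u,y)-\ell(0,y)\le-Dyu+C_0u^2\qquad(y=\pm1).\tag{8}$$

**Chains.** Given $\gamma\in[n^{-1/p},1]$, let $\beta_j=2^{-j}\gamma$. Let $J\ge1$ be the least integer with $\beta_J\le n^{-1/p}$, so that $\beta_J\ge n^{-1/p}/2$ and $J=O(\log n)$. For $f\in\mathcal F$, let $f_j$ be a nearest point in a minimal $\beta_j$-net. The set $U_j=\{f_j-f_{j-1}:f\in\mathcal F\}$ has $\log|U_j|\le2B\beta_j^{-p}$, and its elements have norm at most $3\beta_j$.

**Proof of Lemma 2.** Since $\eta_*\varphi'^2\le\varphi''$ away from $0$, and $\varphi$ is convex, $e^{-\eta_*\varphi}$ is concave on $[-2,2]$. The weighted average therefore loses at most the mix loss on each round. Telescoping gives the standard bound [4]
$$\sum_t\ell(\hat y_t,y_t)\le L_n(g)+\eta_*^{-1}\log(1/\pi(g))\qquad\text{for every }g.\tag{9}$$

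Take $\gamma=n^{-1/(p+q)}$ and $\theta_j=(n\beta_j^{p+q})^{1/q}\le1$. Let $\pi$ be the law of
$$\operatorname{Clip}_{[-1,1]}\Big(h_0+\sum_{j=1}^J b_jh_j/\theta_j\Big),$$
where $h_0$ is uniform on the $\beta_0$-net, $h_j$ is uniform on $U_j$, the $b_j$ are fair bits, and all of these are independent.

Fix $f\in\mathcal F$. Consider the random expert $g$ with $h_0=f_0$, $h_j=f_j-f_{j-1}$, and independent $b_j\sim\mathrm{Bernoulli}(\theta_j)$. Only the indices with $b_j=1$ require a choice of $h_j$, so
$$\mathbb E\log(1/\pi(g))\le B\gamma^{-p}+J\log2+2B\sum_j\theta_j\beta_j^{-p}.$$

Before clipping, $g=f_J+\sum_j(b_j/\theta_j-1)h_j$, and clipping cannot increase the loss. The summands are independent and centered, and $\mathbb E|b_j/\theta_j-1|^q\le2\theta_j^{1-q}$. Applying (5) to one summand at a time,
$$\mathbb EL_n(g)\le L_n(f)+Gn\beta_J+C\sum_jn\beta_j^q\theta_j^{1-q}.$$

By the choice of $\theta_j$, we have $n\beta_j^q\theta_j^{1-q}=\theta_j\beta_j^{-p}=n^{1/q}\beta_j^{1+p/q-p}$. These terms form a geometric sequence, equal to $n^{p/(p+q)}$ at $j=0$ and of order $n^{1-1/p}$ at $j=J$. Its ratio is $1$ exactly when $p(q-1)=q$. Averaging (9) over $g$ completes the proof. ∎

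**Proof of Lemma 3.** Let $d=\dim\Theta$. Give $w$ a prior with density proportional to $e^{-\eta\Omega}$ with respect to volume on $\Theta$. The weights after $t$ rounds have density proportional to $e^{-\eta\bar\Psi}$, where $\bar\Psi=\Psi_t-\min\Psi_t$.

The map $w\mapsto(w+w_t)/2$ sends $\Theta$ into itself, has Jacobian $2^{-d}$, and by convexity reduces $\bar\Psi$ by at least half. Hence $\int e^{-\eta\bar\Psi}\ge2^{-d}\int e^{-\eta\bar\Psi/2}$, that is, $\mathbb Ee^{\eta\bar\Psi/2}\le2^d$ under the weights. By Jensen's inequality, $\mathbb E\bar\Psi\le2d/\eta$.

Strong convexity gives
$$\bar\Psi(w)\ge\|g_w-g_{w_t}\|_\infty^2/(2v).\tag{10}$$
So the weighted average is within $\sqrt{4vd/\eta}$ of $g_{w_t}$ at every point. Take $\eta=4v(d+1)n^2$. ∎

**Proof of Lemma 4.** Here the $\beta_0$-net is a single function. Let $\Theta$ be the simplex over the finite set of chains $(f_0,\dots,f_J)$, $f\in\mathcal F$, and let $g_w$ be the $w$-average of $f_J$. Let $w^{(j)}$ be the law of $f_j-f_{j-1}$ under $w$. Define
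$$\Omega(w)=\sum_{j=1}^J\lambda_j\,\mathrm{KL}\big(w^{(j)}\,\|\,\mathrm{Unif}(U_j)\big),\qquad\lambda_j=\sqrt n\,\beta_j^{1+p/2},\qquad v=9\sum_j\beta_j^2/\lambda_j.$$
By the Cauchy–Schwarz inequality,
$$\|g_w-g_{w'}\|_\infty^2\le\Big(\sum_j3\beta_j\|w^{(j)}-w'^{(j)}\|_1\Big)^2\le v\sum_j\lambda_j\|w^{(j)}-w'^{(j)}\|_1^2.$$
Pinsker's inequality now shows that $\Omega$ is $(1/v)$-strongly convex in the sense of Lemma 3.

By (10) and the Lipschitz property,
$$\min\Psi_t\ge\min\Psi_{t-1}+\ell(g_{w_{t-1}}(x_t),y_t)-G^2v/2.$$
Sum over $t$ and apply Lemma 3. The regret of the resulting weighted average is at most
$$G+Gn\beta_J+\max\Omega+\tfrac12nG^2v\le G+Gn\beta_J+C\sqrt n\sum_{j=1}^J\beta_j^{1-p/2}.$$
Since $n\beta_J\le\sqrt n\,\beta_J^{1-p/2}$, summing the geometric series gives the three bounds. ∎

**Proof of Lemma 5.** Let $z=u-a$ and $\chi(u)=\ell_-(u)-\ell_-(a)$. Both $\chi(u)$ and $\ell_+(a)-\ell_+(u)$ have the sign of $z$. By the hypothesis and (7), the quantity
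$$e^{v(u)-v(a)}\big(\ell_+(a)-\ell_+(u)\big)$$
is at least $b\chi(u)$ when $|z|>w$, and at least $e^{-\zeta\operatorname{sign}z}\,b\chi(u)$ when $|z|\le w$. In the latter case $|\chi(u)|\le Gw$. So in both cases the quantity is at least $b\big(\chi(u)-Gw(e^\zeta-1)\big)$.

Integrate against $\rho$. By compatibility and (6),
$$\rho[\chi]\ge\chi(m)\ge c_0(m-a)\ge Gw(e^\zeta-1),$$
so the integral is nonnegative. This says that $\rho'[\ell_+]\le\ell_+(a)$. Hence $\ell_+(m')\le\ell_+(a)$, and $m'\ge a$ because $\ell_+$ is strictly decreasing. ∎

**Proof of Lemma 6.** Let $\theta=\kappa/(300G)$, which is less than $1/2$. Because $q<2$, there is $H>0$ such that
$$2K(1+s)^{q-1}\le\kappa\theta s/4\qquad\text{for all }s\ge H.\tag{11}$$
Choose $\gamma$ so small that $\zeta=8K(1+H)\gamma$ satisfies $GH(e^\zeta-1)/c_0\le1/3$. Then choose $\beta_0\le1$ with
$$\bar\eta\beta_0^q\le\gamma,\qquad \gamma\kappa\theta/(4\beta_0)\ge A,\qquad \gamma\theta/(\bar\eta\beta_0)\ge8.$$
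For $k/2\le t<k$ we have $\gamma\le\eta t\beta^q\le4\gamma$.

In block I every outcome is $\beta$. Denote its weights and predictions by $\rho_t,m_t$. In block II the outcomes are independent, equal to $1$ with probability $r=\theta\beta^{q-1}$ and to $0$ otherwise. Denote its weights and predictions by $\rho_t',m_t'$, and let $j_t$ count the ones among its first $t$ outcomes.

*Comparing the predictions.* Fix $k/2\le t<k$. Since $rt\ge\gamma\theta/(\eta\beta)\ge8$, Chebyshev's inequality gives $\mathbb P(j_t\ge rt/2)\ge1/2$. We work on this event. We have $\rho_t'\propto e^v\rho_t$ with
$$v=\eta j_th_1-\eta th_2,\qquad h_1(u)=\varphi(u)-\varphi(u-1),\qquad h_2(u)=\varphi(u)-\varphi(u-\beta).$$

Put $a=\beta/3$ and $z=u-a$. By strong convexity, $h_1$ has slope at least $\kappa$. The bound on $\varphi'$ gives $|h_2(u)|\le K\beta(|z|+\beta)^{q-1}$. Therefore
$$\operatorname{sign}(z)\big(v(u)-v(a)\big)\ge\eta t\beta^q\Big[\frac{\kappa\theta}{2}\,\frac{|z|}\beta-2K\Big(1+\frac{|z|}\beta\Big)^{q-1}\Big]\ge A|z|-\zeta\,\mathbf 1\{|z|\le H\beta\},$$
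where (11) is used for $|z|>H\beta$. By Lemma 5 with $w=H\beta$, the inequality $m_t\ge2\beta/3$ implies $m_t'\ge\beta/3$. We conclude that
$$\mathbf 1\{m_t<2\beta/3\}+\mathbb P(m_t'\ge\beta/3)\ge\tfrac12\qquad(k/2\le t<k).\tag{12}$$

*Counting the regret.* In block I each round has nonnegative regret against $\beta$. This regret is at least $\varphi(\beta/3)\ge\kappa\beta^q/18$ if $m_t<2\beta/3$.

In block II, a prediction $m$ has conditional expected regret against $0$ of at least
$$(1-r)\varphi(m)-rG|m|\ge\frac\kappa4|m|^q-\frac{\kappa}{300}\beta^{q-1}|m|.$$
This is at least $\kappa\beta^q/40$ if $|m|\ge\beta/3$, and at least $-\kappa\beta^q/900$ otherwise.

By (12), the regret of block I plus the expected regret of block II is at least
$$\kappa k\beta^q\Big(\frac1{160}-\frac1{900}\Big)\ge\frac{\kappa k\beta^q}{200}.$$
So block I, or some realization of block II, has at least half this regret. ∎

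**Proof of Lemma 7.** We first show that there is $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all distributions $\sigma$ on $[-1,1]$, all $a\in[-1,1]$ and $y=\pm1$,
$$\ell(a,-y)\le\sigma[\ell(\cdot,-y)]\quad\Longrightarrow\quad M_\lambda(\sigma,y)\le\ell(a,y)+\xi\,\mathbf 1\{|a|>1/2\}.\tag{13}$$
By symmetry, take $y=1$.

Suppose $|a|\le1/2$. Put $z=u-a$ and $s=\lambda(\ell_+(a)-\ell_+(u))$, which has the sign of $z$. If $\lambda c_0\ge e^{2A}$, then (6) and $|z|\le2$ give $1+|s|/2\ge e^{A|z|}$. Combine the elementary inequality $e^s-1\ge s(1+|s|/2)^{\operatorname{sign}s}$ with (7) to get
$$e^s-1\ge se^{Az}\ge\lambda b\,\big(\ell_-(u)-\ell_-(a)\big).$$
Integrating gives $\sigma[e^s]\ge1$, which is (13).

For general $a$, let $r=\xi/(2G)$ and $E=\{u\ge a-r\}$. If $a-r\le-1$, then $\sigma(E)=1$. Otherwise
$$\ell_-(a)\le\sigma[\ell_-]\le\ell_-(a-r)+\varphi(2)\,\sigma(E),$$
and $\ell_-(a)-\ell_-(a-r)\ge\varphi(r)$ by convexity. In both cases $\sigma(E)\ge\varphi(r)/\varphi(2)$. On $E$ we have $\ell_+\le\ell_+(a)+\xi/2$. Hence
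$$M_\lambda(\sigma,1)\le\ell_+(a)+\xi/2+\lambda^{-1}\log\big(\varphi(2)/\varphi(r)\big),$$
and (13) follows for large $\lambda$.

Let $\epsilon=c_0/(2G)\le1/2$ and $\eta_0=\max\{\lambda_0/\epsilon,\,A/c_0\}$. Part (a) is (13) with $a=m$.

For (b), take $y=1$. Lemma 5 with $v=-\eta\ell_+$, $a=m$ and $\zeta=0$ gives $m'\ge m$. Now put $a=(m+m')/2\in[-1/2,3/4]$ and $\xi'=\xi\mathbf 1\{|m'|>1/2\}$. Note that $|a|>1/2$ is possible only if $|m'|>1/2$. Write $\delta$ and $\delta'$ for the two gaps in (b). By (a), $\delta\ge0$ and $\delta'\ge-\xi'$.

Introduce the intermediate measures $\sigma\propto e^{-(1-\epsilon)\eta\ell_+}\rho$ and $\sigma'\propto e^{-\eta\ell_-/2}\rho'$. Then
$$M_\eta(\rho,1)=(1-\epsilon)M_{(1-\epsilon)\eta}(\rho,1)+\epsilon M_{\epsilon\eta}(\sigma,1),$$
$$M_\eta(\rho',-1)=\tfrac12M_{\eta/2}(\rho',-1)+\tfrac12M_{\eta/2}(\sigma',-1).$$

Suppose the mean of $\sigma$ is at least $a$. Then $\sigma[\ell_-]\ge\ell_-(a)$ by Jensen's inequality. Apply (13) to both terms of the first identity, at the points $m$ and $a$. This gives
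$$\delta\ge\epsilon\big(\ell_+(m)-\ell_+(a)\big)-\xi'\ge\epsilon c_0(a-m)-\xi'.$$

Suppose instead that the mean of $\sigma$ is less than $a$. We have $\sigma'\propto e^{-\eta h}\sigma$ with $h=\epsilon\ell_++\ell_-/2$. By (6), $(h(u)-h(a))(u-a)\ge0$, and so
$$(u-a)\,e^{-\eta(h(u)-h(a))}\le u-a.$$
Thus the mean of $\sigma'$ is also less than $a$, and $\sigma'[\ell_+]\ge\ell_+(a)$. Apply (13) to both terms of the second identity, at the points $m'$ and $a$. This gives $\delta'\ge\tfrac12c_0(m'-a)-\xi'$.

In both cases $\delta+\delta'\ge\epsilon c_0(m'-m)/2-2\xi'$, which is (b). ∎

**Proof of Lemma 8.** Set
$$c_2=\frac{c_0^2}{4G},\qquad c_3=\frac D{100C_0},\qquad i_0=1+\lceil G/c_0\rceil,\qquad \xi=\frac{c_2c_3}{10+8i_0}.$$
Take $\eta_0\ge A/c_0$ from Lemma 7. All outcomes in the block will be $\pm1$. Write $S_t=y_1+\dots+y_t$ and $\delta_t(y)=\delta(\rho_t,m_t,y)$, and let $Z_t$ be the block regret against $0$ after $t$ outcomes.

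If $|m_0|>1/4$, the single outcome $-\operatorname{sign}m_0$ gives $Z_1\ge D/4$ by (8). Assume therefore that $|m_0|\le1/4$.

*Step 1: a potential inequality.* Let $\Lambda_t(u)=\sum_{i\le t}(\ell(u,y_i)-\ell(0,y_i))$. The mix losses telescope, so by Jensen's inequality
$$Z_t-\sum_{i<t}\delta_i(y_{i+1})=-\frac1\eta\log\nu[e^{-\eta\Lambda_t}]=\frac1\eta\log\rho_t[e^{\eta\Lambda_t}]\ge\rho_t[\Lambda_t].$$
By (8), a pair of opposite outcomes contributes a nonnegative function to $\Lambda_t$. Discard all such pairs, and apply compatibility and (8) to the remaining $|S_t|$ equal outcomes. This gives $\rho_t[\Lambda_t]\ge-DS_tm_t$. Hence, on every sequence,
$$Z_t\ge\sum_{i<t}\delta_i(y_{i+1})-DS_tm_t.\tag{14}$$

*Step 2: the predictions must move.* Let $s=\lceil4R/(D\beta)\rceil$ and $T=\lfloor Ds/(4C_0\beta)\rfloor$. We may assume that every block of length at most $T$ has regret less than $R$ against both $\beta$ and $-\beta$, since otherwise we are done.

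Generate outcomes at random in *legs*. In the first leg, each outcome is $+1$ with probability $2/3$, until $S_t=s$. In the second, each is $-1$ with probability $2/3$, until $S_t=-s$. The legs continue to alternate. Let
$$\tau=\min\{t:|m_t|>1/2\}\wedge T,\qquad \Gamma=\sum_{t<\tau}|m_{t+1}-m_t|.$$
For small $\beta_0$ we have $T\ge1$, and hence $\tau\ge1$. By Lemma 7(a), $\delta_t(\pm1)\ge0$ for $t<\tau$.

If $t\le\tau$ and $S_t=\pm s$, then (14) and (8) give
$$-DS_tm_t\le Z_t<R+\Lambda_t(\pm\beta)\le R-Ds\beta+C_0T\beta^2\le-Ds\beta/2.$$
Thus $\pm m_t\ge\beta/2$ at the end of each leg completed by time $\tau$.

Each leg has expected length at most $6s$. By Markov's inequality, with probability at least $1/2$ the first $r=\lfloor T/(12s)\rfloor$ legs end by time $T$. On this event there are two possibilities.

- If $\tau<T$, then $\Gamma\ge|m_\tau-m_0|\ge1/4\ge2c_3$.
- If $\tau=T$, then $\Gamma\ge(r-1)\beta\ge D/(48C_0)-3\beta\ge2c_3$, provided $\beta_0$ is small.

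Therefore $\mathbb E\Gamma\ge c_3$.

*Step 3: movement creates gaps.* Let $X=\sum_{t<\tau}\delta_t(y_{t+1})$ and $Y=\delta_\tau(-y_\tau)\ge-\xi$. Sum Lemma 7(b) over $t<\tau$. Only the last term can carry an error, so
$$c_2\Gamma-2\xi\le X+Y+\sum_{1\le t<\tau}\delta_t(-y_t).$$
Before time $\tau$ both gaps are nonnegative, and each outcome has conditional probability at least $1/3$. Hence the last sum has expectation at most $3\,\mathbb EX$. It follows that
$$c_2c_3-2\xi\le4\,\mathbb EX+\mathbb EY\le4\,\mathbb E(X+Y)+3\xi.$$
Fix a realization with $X+Y\ge(c_2c_3-5\xi)/4$.

*Step 4: closing the block.* Play $y_1,\dots,y_\tau$ and then $-y_\tau$. After that, as long as the current sum $S$ and the current prediction $m$ satisfy $Sm>0$, play $-\operatorname{sign}S$. All of these closing outcomes are equal, and the whole block has length at most $2T+2\le CR/\beta^2$.

By symmetry, suppose the closing outcomes are $+1$. Then $m<0$ on every closing round. On the $i$-th closing round the weights are proportional to $e^{-\eta(i\ell_++\ell_-)}\rho_{\tau-1}$. For $i\ge i_0$ we have $\eta(ic_0-G)\ge A$. By (6), Lemma 5 then applies with $a=m_{\tau-1}$ and $\zeta=0$, and it gives $m\ge m_{\tau-1}\ge-1/2$.

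By Lemma 7(a), these rounds have nonnegative gaps, and each earlier closing round has gap at least $-\xi$. At the end of the block $Sm\le0$. So (14) shows that the regret against $0$ is at least
$$X+Y-i_0\xi\ge c_2c_3/8.\qquad∎$$

**Proof of Lemma 9.** A sequence shorter than $n$ can be padded with examples $(x,f(x))$ without decreasing the regret against $f$. It is therefore enough to construct sequences of length at most $n$.

(a) Use blocks of $k$ independent uniform signs at distinct points of a cube. By (8), the forecaster's expected loss is at least that of the constant $0$. The comparator takes the value $\beta$ on blocks with positive sum and $0$ on the others. By (8) and Khinchine's inequality, the expected regret per block is at least
$$D\beta\sqrt{k/8}-C_0k\beta^2\ge D\beta\sqrt k/4\qquad\text{if }\ \beta\sqrt k\le D/(10C_0).$$
Take either $k=1$ and $\beta=cn^{-1/p}$, or $k=\lceil n^{2/(p+2)}\rceil$ and $\beta=cn^{-1/(p+2)}$. For small $c$, the cube has at least $\lfloor n/k\rfloor$ points in both cases, and the two bounds follow.

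(b) For $q=2$ this follows from (a), so let $q<2$. Take $\gamma$ from Lemma 6 and define $\beta$ by $\beta^{p+q}=2c_1\gamma/(\eta n)$.

Suppose first that $\eta n\ge C_1$, for a large constant $C_1$. Then $\beta$ is small enough for Lemma 6 and Definition 3. Moreover, the block length satisfies $k\le2n\beta^p/c_1\le n$, and $dk\ge n$. Apply Lemma 6 successively at $\lfloor n/k\rfloor$ points of the cube. A single $f\in\mathcal F$ takes all the required values, so the regret is at least
$$\kappa n\beta^q/800=c\,n(\eta n)^{-q/(p+q)}\ge c'n^{p/(p+q)}.$$

Suppose next that $\eta n<C_1$, and use one block of length $n$. By symmetry, assume $\nu([-1,0])\ge1/2$, and let every outcome be $1$. The density of $\rho_t$ with respect to $\nu$ is at least $\epsilon=e^{-C_1\varphi(2)}$. Hence
$$\ell_-(m_t)\le\rho_t[\ell_-]\le\ell_-(1)-\tfrac\epsilon2\big(\varphi(2)-\varphi(1)\big).$$
So $1-m_t$ is bounded below by a positive constant, and the regret against the constant $1$ is at least $cn$.

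(c) Apply Lemma 8 with $R=N$ successively at the $N$ points, and stop as soon as its first alternative occurs. The total length is at most $CN^2/\beta^2\le n$.

If the first alternative occurs at the $i$-th point, compare with the appropriate $\pm\beta e_i$. The earlier blocks contribute positive regret, so the total is at least $N$. If it never occurs, the regret against the zero pattern is at least $cN$. ∎

**Proof of Theorem 10.** Combine Lemma 2 with Lemma 9(a) and (b). ∎

**Proof of Theorem 11.** For (i), use Lemma 2 when $p<q$. In that case $p(q-1)<q$, so its exponent is $p/(p+q)$. When $p\ge q$, use Lemma 4 with $\gamma=1$.

For (ii), let $\mathcal X=\{1,2,\dots\}$ and
$$\mathcal F_p=\{\pm1\}\ \cup\ \big\{f:|f(i)|\le i^{-1/p}\text{ for all }i\big\}\ \cup\ \big\{a\mathbf 1_{\{i\}}:i\ge1,\ |a|\le(\log ei)^{-1/p}\big\}.$$

We check (2). Put $d=\beta^{-p}$. In the second set, coordinates $i>d$ may be replaced by $0$, and a coordinate $i\le d$ needs at most $2(d/i)^{1/p}$ values. Since $\sum_{i\le d}\log(d/i)\le d$, this set has entropy at most $(\log2+1/p)d$. In the third set, all functions with $i>e^d$ are within $\beta$ of $0$, so $1+2e^d/\beta$ functions suffice. Thus (2) holds.

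The class has cubes of order $p$. If $p\ge2$ or $q=2$, Lemma 9(a) gives the claim. Otherwise take $\eta_0$ and $C$ from Lemma 8.

- If $\eta\le\eta_0$, Lemma 9(b) gives regret at least $cn^{p/(p+q)}$.
- If $\eta\ge\eta_0$, put $\beta=(\log en)^{-1/p}$ and $N=\lfloor\beta\sqrt{n/C}\rfloor$. For large $n$ we have $\beta\le\beta_0$ and $1\le N\le n$, so the class has $(N,\beta)$-spikes. Lemma 9(c) gives regret at least $c\sqrt n(\log n)^{-1/p}$.

The smaller of these two bounds is the one claimed. ∎

**Proof of Corollary 12.** The class $\mathcal S$ satisfies (2) with $p=1/2$ [3], and it contains the constants $\pm1$. A smooth bump of height $\beta$ and width $1/N$ has $\int|f''|\le C\beta N$. Using disjoint bumps, we see that $\mathcal S$ has cubes of order $1/2$, and that it has $(N,c/N)$-spikes for every $N$.

The statement about $V_n$ follows from (4) and Lemma 9(a). Lemma 9(b) gives the lower bound $cn^{1/(2q+1)}$ for $\eta\le\eta_0$. Lemma 9(c), with $N$ of order $n^{1/4}$, gives $cn^{1/4}$ for $\eta\ge\eta_0$. Lemma 2 gives the upper bound $Cn^{1/(2q+1)}$. It remains to prove that $W_n(\mathcal S)\le Cn^{1/4}$.

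Let $J=\lceil\log_2n\rceil$. Let $\phi(x)$ be the vector with entries $x$, $1-x$, and the unit hat functions $\phi_{jk}(x)$ on the dyadic intervals $I_{jk}$ of length $2^{-j}$, $0\le j<J$. Put $g_w=\langle w,\phi\rangle$ and $\Theta=\{w:\|g_w\|_\infty\le1\}$.

For $f\in\mathcal S$, the piecewise linear interpolant at mesh $2^{-J}$ is within $1/n$ of $f$. It equals $g_w$ for some $w\in\Theta$ with $|w_{jk}|\le2^{-j}\int_{I_{jk}}|f''|$, so that $\sum_kw_{jk}^2\le4^{-j}$. Define
$$\Omega(w)=g_w(0)^2+g_w(1)^2+\sum_j\lambda_j\sum_kw_{jk}^2,\qquad\lambda_j=\min\{8^j,\,2^j\sqrt n\},$$
and let $\Sigma_t=\nabla^2\Omega+\kappa\sum_{i\le t}\phi(x_i)\phi(x_i)^\top$.

The function $\Psi_{t-1}$ is strongly convex with respect to $\Sigma_{t-1}$, and the loss is $\kappa$-strongly convex and $G$-Lipschitz. Hence
$$\min\Psi_t\ge\min\Psi_{t-1}+\ell(g_{w_{t-1}}(x_t),y_t)-\tfrac12G^2\,\phi(x_t)^\top\Sigma_t^{-1}\phi(x_t).$$
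Also,
$$\kappa\,\phi(x_t)^\top\Sigma_t^{-1}\phi(x_t)=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$

Sum over $t$. Bound $\det\Sigma_n$ by Hadamard's inequality, and use $\sum_k\phi_{jk}^2\le1$ and the concavity of the logarithm. With Lemma 3 we obtain
$$W_n(\mathcal S)\le C\log n+C\sum_{j<J}\Big[\lambda_j4^{-j}+2^j\log\Big(1+\frac{\kappa n}{2^j\lambda_j}\Big)\Big].$$
For $2^j\le n^{1/4}$ the summand is $2^j\big(1+\log(1+\kappa n16^{-j})\big)$. For larger $j$ it is at most $(1+\kappa)2^{-j}\sqrt n$. Both parts sum to $O(n^{1/4})$. ∎
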